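# A Relaxed Self-Adaptive Projection Algorithm Can Reach Every Solution of a Split Equality Problem from One Line Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which solutions of a multiple-sets split equality problem are found by the relaxed self-adaptive projection algorithm of Che and Chen when its initial point runs over a line segment. With exact projections and a fixed step size, they form a rectifiable curve. We show that with the self-adaptive step size they can form the entire solution set. First, given a convex body $\mathcal K\subset\mathbb R^m$ and bounds on the parameters of the algorithm, we construct a problem in dimension $m+4$ whose solution set is $\mathcal K$ and in which every solution is reached from one segment. The problem satisfies a global error bound. For a cube, we can make either the condition number $O(m)$ or the data semialgebraic. Second, the order $m$ is optimal: for problems with Lipschitz residuals, an error bound and condition number $\kappa$, the image of a segment has dimension $O(\kappa)$. Finally, this dimension is at most one for exact projections onto polyhedra in finite dimensions. The construction also covers gradient descent with Polyak's step size on a smooth convex function.

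## 1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Take finitely many level sets $C_i=\{c_i\le0\}\subset H_1$ and $Q_j=\{q_j\le0\}\subset H_2$ of continuous convex functions, and closed convex auxiliary sets $\Omega_1,\Omega_2$. The constrained multiple-sets split equality problem asks for

$$x\in\Omega_1\cap\bigcap_iC_i,\qquad y\in\Omega_2\cap\bigcap_jQ_j,\qquad Ax=By.\tag{1}$$

It contains the problems of Censor et al. [1] and Moudafi [2]. We write $z=(x,y)$, $Gz=Ax-By$ and $\Omega=\Omega_1\times\Omega_2$, and we assume that the solution set $\Gamma$ is nonempty.

Following Fukushima [3], one may replace $C_i$ by the half-space obtained by linearizing $c_i$ at $x$ with a chosen subgradient. Let $U_i(x)$ be $x$ minus its projection onto that half-space, and define $\widehat U_j(y)$ in the same way from $q_j$. For positive weights with $\sum_i\alpha_i+\sum_j\beta_j=1$, put

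$$\begin{aligned}2p(z)&=\sum_i\alpha_i\|U_i(x)\|^2+\sum_j\beta_j\|\widehat U_j(y)\|^2+\|Gz\|^2,\\ g(z)&=\Big(\sum_i\alpha_iU_i(x),\ \sum_j\beta_j\widehat U_j(y)\Big)+G^*Gz.\end{aligned}\tag{2}$$

Dang et al. [4] used such relaxations with a fixed step size. Che and Chen [5] avoided operator norms by a step size of the type introduced by Polyak [6] and López et al. [7]. Their algorithm is

$$z_{k+1}=T_kz_k,\qquad T_kz=\gamma_kz+(1-\gamma_k)P_\Omega\Big(z-\frac{4\sigma_kp(z)}{\|g(z)\|^2}\,g(z)\Big),\tag{3}$$

with $T_kz=z$ on $\Gamma$. When $c_i$ and $q_j$ are the distance functions of the sets, the relaxed projections equal the true ones and $g=\nabla p$. We call this the *exact form*.

The experiments in [5] report different final solutions for different initial points, and repeat the runs from hundreds of random initial points. They lead us to the limit map $R(z_0)=\lim_kz_k$ and to the following question.

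*How many solutions can be found by moving the initial point along a line segment?*

In exact form, a fixed step size below $2/(1+\|G\|^2)$ makes every step nonexpansive. The image of a segment is then a curve no longer than the segment. For smooth iterations contracting onto a manifold of fixed points, the limit map is even differentiable [8].

Adaptive step sizes are known to produce irregular trajectories. Van den Doel and Ascher [9] studied chaos in fast gradient methods, and He et al. [10] proved that the worst-case orbit of Polyak's method on a planar quadratic is unstable. There the minimizer is unique, so $R$ is constant. Liang and Montúfar [11] showed that the minimizer selected by gradient descent can be unpredictable, but for nonconvex objectives and large steps. Bolte and Pauwels [12] constructed smooth convex counterexamples to convergence. We know of no earlier example in which the limit map of a convergent projection or gradient method for a convex problem fills a solid set from a segment.

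We show that the answer to the question can be "all of them". Under the parameter bounds (4) below, we prove three results.

* Every convex body is the solution set of a problem, in exact form and with a global error bound, for which $R$ maps one segment onto $\Gamma$ (Theorem 8). The auxiliary sets are the whole spaces if the upper bound on $\sigma_k$ is below $1/2$. Otherwise we use $\Omega_2=\{0\}$.
* Among the regular problems of Definition 1, the largest dimension of the image of a segment has exactly the order of the condition number (Theorems 8 and 9).
* For polyhedral problems in exact form and in finite dimensions, $R$ never raises Hausdorff dimension (Theorem 10).

In the construction, a stiff equation makes the step sizes chaotic, so that one segment contains initial points with many different itineraries. Convergence is slow enough to allow order $\kappa$ binary choices each time the error is halved. A curved constraint converts these choices into displacements along $\Gamma$. The final steering argument is in the spirit of blenders [13] and of self-affine sets with nonempty interior [14].

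Section 2 collects the basic estimates. Section 3 contains the construction and the three theorems. Section 4 gives examples and states the limits of the results.

## 2. Preliminaries

We write $d(z)=\operatorname{dist}(z,\Gamma)$, and $\dim$ denotes Hausdorff dimension. Fix $0<M_1\le M_2<1$ and $0\le M_3<1$. The parameters are *admissible* if

$$\sigma_k\in[M_1,M_2],\qquad \gamma_k\in[0,M_3]\qquad\text{for all }k.\tag{4}$$

We always assume (4), and we put $\omega=M_1(1-M_2)(1-M_3)\le1/4$.

**Definition 1.** Let $\mathcal X$ be $\Omega$, or its intersection with a closed ball centered at a solution. The problem is *regular on $\mathcal X$* if there are $\ell\ge1$ and $\mu>0$ such that all $U_i,\widehat U_j$ are $\ell$-Lipschitz on $\mathcal X$ and $2p\ge\mu d^2$ on $\mathcal X$. We set $L=\ell^2+\|G\|^2$ and call $\kappa=L/\mu$ the *condition number*. In exact form one can take $\ell=1$.

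**Lemma 2.** *Let the problem be regular on $\mathcal X$, let $z\in\mathcal X\setminus\Gamma$, and put $\Lambda(z)=2p(z)/\|g(z)\|^2$. Then:*

*(i) $1/L\le\Lambda(z)\le1/\mu$.*

*(ii) $T_kz\in\mathcal X$ and $d(T_kz)\le e^{-2\omega\mu\Lambda(z)}d(z)$.*

*(iii) $T_k|_{\mathcal X}$ is Lipschitz near $z$, and its pointwise Lipschitz constant at $z$ is at most $e^{6L\Lambda(z)}$.*

*(iv) For every $z_0\in\mathcal X$, the limit $R(z_0)\in\Gamma$ exists, and $\|R(z_0)-z_n\|\le2d(z_n)$.*

*Proof.* Put $f=(\sqrt{\alpha_i}U_i,\sqrt{\beta_j}\widehat U_j,G)$. Then $2p=\|f\|^2$, and $f$ is $\sqrt L$-Lipschitz. Moreover, $g$ is $f$ followed by a linear map of norm at most $\sqrt L$. For $z^*\in\Gamma$, the projection inequality gives $\langle g(z),z-z^*\rangle\ge2p(z)$. These facts and $2p\ge\mu d^2$ imply (i).

The same inequality, the nonexpansiveness of $P_\Omega$ and convexity give

$$\|T_kz-z^*\|^2\le\|z-z^*\|^2-8\omega\Lambda(z)p(z).$$

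This proves (ii). Hence $d(z_n)\to0$, and all iterates after $z_n$ stay within $d(z_n)$ of $P_\Gamma z_n$. This proves (iv).

The derivative of $v\mapsto v/\|v\|^2$ has norm $\|v\|^{-2}$. Thus $\|f\|^2g/\|g\|^2$ has pointwise Lipschitz constant at most $2\sqrt{L\Lambda}+L\Lambda\le3L\Lambda$, and (iii) follows. ∎

Next fix $\theta_0\in(0,1/2]$. For $\theta\in[\theta_0,1-\theta_0]$, consider the generalized Boole map

$$F_\theta(w)=(1-\theta)w-\theta/w.$$

For $\theta=1/2$ it is Newton's map for $w^2+1$, which also describes Polyak's method with an underestimated optimal value [15]. The map is odd and increases on each half-line. A direct calculation gives

$$\frac{d\arctan F_\theta(w)}{d\arctan w}=\frac{(1-\theta)w^2+\theta}{(1-\theta)^2w^2+\theta^2}\ge\frac1{1-\theta_0}>1+\theta_0.\tag{5}$$

For compact intervals $I,I'\subset\mathbb R\setminus\{0\}$, write $I\to I'$ if $I'\subset\operatorname{int}F_\theta(I)$ for all $\theta\in[\theta_0,1-\theta_0]$.

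**Lemma 3.** *There is $u\in(0,1)$ such that $J=[u,2/\theta_0]$ has the **idle loop** $J\to-J\to J$. Moreover, for every $n$ there are disjoint intervals $Z_1,\dots,Z_n\subset(0,u)$ and **marked loops** $J\to Z_i\to\cdots\to J$ whose intervals, apart from $Z_i$, lie in $\{|w|\ge u\}$.*

*Proof.* Choose $u$ with $u-\theta_0/u<-2/\theta_0$. Since $F_\theta(2/\theta_0)>1$, we have $J\to I'$ whenever $I'\subset[-2/\theta_0,1]$. This gives the idle loop, and it gives $J\to Z$ for every $Z\subset(0,u)$.

Given $w^+\in(0,u)$, choose $n'$ with $(1-\theta_0)^{n'}\le uw^+$, and put

$$J_k=\big[\max\{u,(1-\theta_0)^k/w^+\},\ (2/\theta_0)^{n'-k+1}\big],\qquad0\le k\le n'.$$

These intervals are nondegenerate, and $J_{n'}=J$. We have $F_\theta(w)<(1-\theta_0)w$ for $w>0$, and $F_\theta(w)>\theta_0w/2$ for $w\ge2/\theta_0$. Hence $J_k\to J_{k+1}$.

Also $F_\theta(w^+)>-1/w^+$, while $F_\theta(w)\to-\infty$ uniformly in $\theta$ as $w\downarrow0$. Thus $Z=[w^-,w^+]\to-J_0$ for small $w^->0$. We obtain the loop

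$$J\to Z\to-J_0\to\cdots\to-J_{n'}\to J.$$

Repeating the construction with smaller values of $w^+$ gives disjoint intervals $Z_i$. ∎

## 3. The Algorithm and Its Limit Map

### 3.1. Construction of the problem

Let $\mathcal K$ be compact and convex, with $[-1,1]^m\subset\mathcal K\subset[-a,a]^m$. Put $\iota=0$ if $M_2<1/2$, and $\iota=1$ otherwise. Then

$$\theta_k=\frac{2\sigma_k(1-\gamma_k)}{1+\iota}\in[\theta_0,1-\theta_0]$$

for some $\theta_0\in(0,1/2]$ depending only on $M_1,M_2,M_3$.

Write $x=(\zeta,\xi,\eta,\tau)\in\mathbb R^3\times\mathbb R^m$, $\nu=(\xi,\eta)$ and $y\in\mathbb R$. We take

$$\begin{gathered}Ax=\Big(\frac\xi{\sqrt2},\frac\eta{\sqrt{2\epsilon}}\Big),\qquad By=\Big(0,\frac{\iota y}{\sqrt{2\epsilon}}\Big),\qquad Q_1=\{0\},\\ C_1=\Big\{\|x\|\le\frac1{2D},\ \ \zeta+h(\nu,\tau)\le0\Big\},\qquad C_2=\{\zeta\ge0,\ \tau\in\varrho\mathcal K\},\\ h(\nu,\tau)=\|\nu\|^D(1+\|\tau\|^2)+\delta\langle\tau,\psi(\nu)\rangle.\end{gathered}\tag{6}$$

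The algorithm is in exact form, with $\alpha_1=1/2$ and $\alpha_2=\beta_1=1/4$. We let $\Omega_1=H_1$. We let $\Omega_2=\mathbb R$ if $\iota=0$, and $\Omega_2=\{0\}$ if $\iota=1$.

For $\xi>0$ we use the coordinates $(w,\xi,s,\tau)$, where

$$w=\frac\eta{\sqrt{2\epsilon}\,\xi},\qquad s=\frac\zeta\xi-1.$$

A dot denotes differentiation with respect to $\arctan w$. Put

$$t_0(w)=\frac{\theta(1+w^2)}{w^2+\epsilon/(1+\iota)}.$$

There are two variants of the construction. The constants are chosen in the following order.

**Step 1: the loops.** Apply Lemma 3 with $n=1$ in variant (a), and with $n=2m$ in variant (b). Let $\mathcal W$ be the union of the intervals in the idle and marked loops. Choose $K_1\ge1$ such that

$$\theta_0\le t_0\le t_0+|\dot t_0|\le K_1\quad\text{on }\mathcal W$$

for all $\theta\in[\theta_0,1-\theta_0]$ and $\epsilon\in[0,1]$. Set $K_2=12K_1/\theta_0$ and $K_3=2K_2+3K_1$.

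**Step 2(a): a $C^3$ function $\psi$.** Let $n_0$ be the number of steps in the marked loop, and put

$$D=4,\qquad \ell_0=2+4K_2+4K_1+2K_1n_0,\qquad N=\lceil16m\ell_0/\theta_0\rceil.$$

Call the intervals $[2i\ell_0,(2i+1)\ell_0]$, $i\in\mathbb Z$, *windows*. Let $v:\mathbb R\to\mathbb R^m$ be smooth and $4m\ell_0$-periodic, with the constant values $e_1,-e_1,\dots,e_m,-e_m$ on consecutive windows. Let $\chi$ be smooth, compactly supported in $(0,u)$, and equal to one near $Z_1$. With $\varphi=-\epsilon^{-1}\log\xi$, define

$$\psi(\nu)=\xi^4\chi(w)v(\varphi)\quad(\xi>0),\qquad\psi(\nu)=0\quad(\xi\le0).$$

We say that the constant function $V=0$ is *in force* where $|w|\ge u$. The constant function $V=\pm e_j$ is in force where $w\in Z_1$ and $\varphi$ lies in a window of value $\pm e_j$, at distance at least one from its ends.

**Step 2(b): a polynomial $\psi$.** Let $N$ be the total number of steps in the $2m$ marked loops. Let $\bar V$ equal $e_j$ on $Z_j$, $-e_j$ on $Z_{m+j}$, and zero on the rest of $\mathcal W$. By Weierstrass approximation in $C^1$, there is a polynomial $V:\mathbb R\to\mathbb R^m$ with

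$$\|V-\bar V\|_\infty\le\frac{\theta_0}{4NK_1},\qquad\|\dot V\|_\infty\le1\qquad\text{on }\mathcal W.$$

Take an even $D\ge\max\{4,\deg V\}$ and put $\psi(\nu)=\xi^DV(w)$. This is a homogeneous polynomial in $\nu$. We say that $V$ is in force everywhere.

In both variants only finitely many functions $V$ occur, and they satisfy $\|V\|_\infty\le2$ and $\|\dot V\|_\infty\le1$ on $\mathcal W$. If $V$ is in force at a point, then $\psi=\xi^DV(w)$ on a neighborhood of that point whose size in the coordinates $(w,\log\xi)$ is fixed once $\epsilon$ is fixed.

**Step 3: the stiffness.** Put

$$\epsilon=\frac{c_0}{aDN}.\tag{7}$$

Here $c_0\in(0,1)$ is small enough for Lemmas 6 and 7. It depends only on $\theta_0$ and on the choices in Step 1.

**Step 4: the amplitude.** The function $\psi$ is smooth away from zero, and $\psi(\lambda\nu)=\lambda^D\psi(\nu)$ for some $\lambda>1$. Hence $\psi\in C^3$, and there is $c_\psi>0$ with $\|\psi^{(i)}(\nu)\|\le c_\psi\|\nu\|^{D-i}$ for $i=0,1,2$. Put $\delta=1/(2c_\psi)$.

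**Step 5: the scale.** Choose $r>0$ sufficiently small, and put

$$b_*=\epsilon\delta(r/2)^{D+1},\qquad\varrho=4K_3b_*.$$

Constants in $O(\cdot)$ may depend on Steps 1–4, but not on $r$ or on the admissible parameters.

**Lemma 4.** *The set $C_1$ is convex, and $\Gamma=\{0\}\times\varrho\mathcal K\times\{0\}$. The problem is regular on $\Omega$, with $\kappa\le8/\epsilon$.*

*Proof.* Let $\|\tau\|\le1/(2D)$. In the direction $(\nu_1,\tau_1)$, the second derivative of the first term of $h$ is at least

$$\begin{aligned}&D\|\nu\|^{D-2}\|\nu_1\|^2-2\|\nu\|^{D-1}\|\nu_1\|\|\tau_1\|+2\|\nu\|^D\|\tau_1\|^2\\&\qquad\ge\|\nu\|^{D-2}\big(\|\nu_1\|^2+\|\nu\|^2\|\tau_1\|^2\big).\end{aligned}$$

The second derivative of the other term is bounded in absolute value by $2\delta c_\psi=1$ times the last expression. Thus $h$ is convex on this region. Also $h\ge0$ there, and $h(0,\tau)=0$.

It follows that $C_1\subset\{\zeta\le0\}$, which gives the formula for $\Gamma$ when $r$ is small. On $\Omega$ we have $By=0$, so

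$$2p\ge\tfrac14\big(\zeta^2+\xi^2+\eta^2+y^2+\operatorname{dist}(\tau,\varrho\mathcal K)^2\big)=\tfrac14d^2.$$

Finally, $\|G\|^2\le1/\epsilon$. ∎

### 3.2. Steering the iterates

The subspace $y=0$ is invariant, and we work in it. Let $\widetilde T_k$ be the step obtained by omitting the residual of $C_2$. It agrees with $T_k$ on $C_2$, and the orbits that we finally select will stay in $C_2$. Primes denote coordinates after one step of $\widetilde T_k$.

**Lemma 5.** *Suppose that $w\in\mathcal W$, $\xi>0$, $\xi+|s|+\|\tau\|\le r$, and $V$ is in force. Then*

$$w'=W,\qquad\xi'=\xi X,\qquad s'=s+\xi^{D-1}S,\qquad\tau'=\tau-\xi^{D+1}Y.\tag{8}$$

*Here $W,X,S,Y$ are smooth functions of $(\theta_k,w,\xi,s,\tau)$ on a neighborhood of $[\theta_0,1-\theta_0]\times\mathcal W\times\{0\}$ that does not depend on $r$. At $(\xi,s,\tau)=0$,*

$$W=\frac{w(1-t_0)}{1-\epsilon t_0},\qquad X=1-\epsilon t_0,\qquad Y=\epsilon\delta\,t_0V(w).\tag{9}$$

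*Proof.* Let $h_V$ be $h$ with $\psi$ replaced by $\xi^DV(w)$. It is homogeneous of degree $D$ in $\nu$. Consider the following equations for $(\bar n,\bar\tau,\bar d)$:

$$\begin{aligned}\bar n&=(1,\sqrt{2\epsilon}\,w)-\xi^{D-1}\bar d\,\nabla_\nu h_V(\bar n,\bar\tau),\\ \bar\tau&=\tau-\xi^{D+1}\bar d\,\nabla_\tau h_V(\bar n,\bar\tau),\\ \bar d&=1+s+\xi^{D-1}h_V(\bar n,\bar\tau).\end{aligned}$$

At $\xi=0$, the Jacobian of this system with respect to the unknowns is the identity. The implicit function theorem therefore gives a smooth solution.

The values of $w$ and $\log\xi$ at $\xi\bar n$ differ from those at $\nu$ by $O(r^3)$. Hence $h=h_V$ near $(\xi\bar n,\bar\tau)$. The point $\bar x=(-h(\xi\bar n,\bar\tau),\xi\bar n,\bar\tau)$ lies on the boundary of $C_1$, and the equations say that

$$x-\bar x=\xi\bar d\,\big(1,\nabla h(\xi\bar n,\bar\tau)\big),\qquad\bar d>0.$$

Thus $\bar x=P_{C_1}x$. Consequently

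$$U:=x-P_{C_1}x=(\zeta+\xi^Du_1,\ \xi^Du_2,\ \xi^Du_3,\ \xi^{D+1}u_4),$$

where the $u_i$ are smooth and $u_4=\delta V(w)$ at $(\xi,s,\tau)=0$.

Put $\tilde g=U+(0,\xi,\eta/\epsilon,0)$. Substituting (6) in (3) gives

$$x'=x-\epsilon t\,\tilde g,\qquad t=(1+\iota)\theta_k\,\frac{\|U\|^2+\xi^2+\eta^2/\epsilon}{\epsilon\|\tilde g\|^2+\iota\eta^2/\epsilon}.$$

The last term in the denominator comes from the $y$-component of $g$. That component enters the step size, although $P_{\Omega_2}$ discards it. After cancelling $\xi^2$, the function $t$ is smooth and equals $t_0(w)$ at $(\xi,s,\tau)=0$. Reading off the coordinates gives (8) and (9). ∎

A *standard arc over $I\subset\mathcal W$* is a $C^1$ graph $I\ni w\mapsto(\xi,s,\tau)$ on which $\xi>0$, $\xi+|s|+\|\tau\|\le r$, and

$$|\dot\xi|\le K_2\epsilon\xi,\qquad|\dot s|\le\xi,\qquad\|\dot\tau\|_\infty\le K_2\epsilon\delta\xi^{D+1}.\tag{10}$$

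The *unit* of such an arc $\Sigma$ is $b(\Sigma)=\epsilon\delta\max_\Sigma\xi^{D+1}$. Since $\arctan I$ has length less than two, $\log\xi$ varies by at most $2K_2\epsilon$ on $\Sigma$. Likewise, each $\tau_j$ varies by at most $2K_2b(\Sigma)$.

**Lemma 6.** *Let $I\to I'$ be a step of one of the loops. Let $\Sigma$ be a standard arc over $I$ on which $V$ is in force. Then $\widetilde T_k\Sigma$ contains a standard arc over $I'$. At every point of $\Sigma$,*

$$\tfrac12\theta_0\epsilon\le\log(\xi/\xi')\le2K_1\epsilon,\qquad\tau'=\tau-\epsilon\delta\xi^{D+1}\big(t_0V(w)+O(r)\big).\tag{11}$$

*Proof.* By (10), the variables $\xi,s,\tau$ and their derivatives along $\Sigma$ are $O(r)$. Hence $W,X,Y$, restricted to $\Sigma$, differ in $C^1$ by $O(r)$ from the functions in (9). Taking $K_1\epsilon\le1/4$, we obtain (11). The decrease of $\xi$ exceeds the $O(\xi^3)$ changes in $s$ and $\tau$, so $\xi+|s|+\|\tau\|\le r$ is preserved.

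As $\epsilon\to0$, the function $W$ in (9) tends to $F_\theta$ in $C^1(\mathcal W)$, uniformly in $\theta$. Put $q=1+\theta_0/2$. For small $c_0$ and then small $r$, it follows from (5) that $w'$ covers $I'$ and

$$\frac{d\arctan w'}{d\arctan w}\ge q.$$

Differentiating (8) along $\Sigma$ gives

$$\begin{aligned}|\dot\xi'|&\le(K_2+2K_1)\epsilon\xi',\qquad\qquad|\dot s'|\le(1+O(r))\xi,\\ \|\dot\tau'\|_\infty&\le\big(K_2+2K_1+2K_1K_2(D+1)\epsilon+O(r)\big)\epsilon\delta\xi^{D+1}.\end{aligned}$$

We have $qK_2=K_2+6K_1$, $\xi'\ge e^{-2K_1\epsilon}\xi$ and $D\epsilon\le c_0$. For small $c_0$ and then small $r$, dividing the three bounds by $q$ therefore yields (10) for the image. ∎

The next lemma moves all $m$ coordinates of $\tau$ in prescribed directions while the unit hardly changes. Put $\varpi=\theta_0/(18aK_3)$.

**Lemma 7.** *Let $\Sigma^0$ be a standard arc over $J$, with unit $b$. For every $k$ and every $\varsigma\in\{-1,1\}^m$, there are $1\le n\le N$ and standard arcs $\Sigma^{i+1}\subset\widetilde T_{k+i}\Sigma^i$, $0\le i<n$, such that $\Sigma^n$ lies over $J$ and*

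$$(1-\varpi)b\le b(\Sigma^n)\le e^{-\theta_0\epsilon/2}b.$$

*Every orbit through these arcs, with $\tau$-coordinates $\tau^0,\dots,\tau^n$, satisfies*

$$\|\tau^i-\tau^0\|_\infty\le2K_1b,\qquad\varsigma_j(\tau_j^0-\tau_j^n)\ge\tfrac12\theta_0b\qquad\text{for all }i,j.\tag{12}$$

*Proof.* We first use Lemma 6 to find a chain of at most $N$ steps with the following property. For each $j$ there is exactly one step at which the function in force is $\varsigma_je_j$, and at all other steps it is zero. An error of $\theta_0/(4NK_1)$ in the maximum norm is allowed at each step.

In variant (b), follow the $m$ appropriate marked loops.

In variant (a), let $\underline\varphi$ be the minimum of $\varphi$ on the current arc. Along an orbit, each step increases $\varphi$ by between $\theta_0/2$ and $2K_1$. On an arc, $\varphi$ varies by at most $2K_2$. In the next full period of $v$, select the $m$ windows with values $\varsigma_je_j$, and treat them in order.

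For a selected window $[\varphi_0,\varphi_0+\ell_0]$, follow idle loops until $\underline\varphi\ge\varphi_0+1$ for the first time. At that moment $\varphi\le\varphi_0+1+4K_2+4K_1$ on the arc. Now follow the marked loop once. Throughout it, $\varphi$ stays in $[\varphi_0+1,\varphi_0+\ell_0-1]$. Thus $\varsigma_je_j$ is in force on the arc over $Z_1$, and the next selected window has not yet been reached. In total, $\underline\varphi$ increases by at most two periods, that is, by at most $8m\ell_0$. Hence at most $N$ steps are used.

In either variant, (11) shows that along every orbit through the chain,

$$b\ge\epsilon\delta\xi^{D+1}\ge b\,e^{-(D+1)\epsilon(2K_2+2K_1N)}\ge(1-\varpi)b.$$

The last inequality follows from (7) when $c_0\le\theta_0/(36K_3^2)$. Together with (11), this gives the bounds on $b(\Sigma^n)$.

Finally, sum the second formula in (11). The step assigned to $j$ has a main term that decreases $\varsigma_j\tau_j$ by between $(1-\varpi)\theta_0b$ and $K_1b$. All other contributions to $\tau_j$ total at most $(\theta_0/4+O(r))b$ in absolute value. Since $\varpi<1/8$, this proves (12). ∎

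### 3.3. Main results

**Theorem 8.** *Fix $M_1,M_2,M_3$ as in (4). Let $\mathcal K\subset\mathbb R^m$ be compact and convex, with $[-1,1]^m\subset\mathcal K\subset[-a,a]^m$. There are a problem (1) on $\mathbb R^{m+3}\times\mathbb R$, in exact form and regular on $\Omega$, and a line segment $I\subset H_1\times\{0\}$ such that*

$$R(I)=\Gamma=\{0\}\times\mathcal K\times\{0\}$$

*for every admissible choice of parameters. The same holds for all segments in $H_1\times\{0\}$ whose endpoints are sufficiently close to those of $I$.*

*Here $\Omega=H_1\times H_2$ if $M_2<1/2$, and $\Omega=H_1\times\{0\}$ otherwise. The constraint sets are $Q_1=\{0\}$, $C_2=[0,\infty)\times\mathbb R^2\times\mathcal K$, and a convex set $C_1$ cut from a ball by one inequality. Either one of the following can be arranged:*

*(a) the inequality is of class $C^3$ and $\kappa\le c\,am$, where $c$ depends only on $M_1,M_2,M_3$;*

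*(b) the inequality is polynomial.*

*Proof.* Take problem (6) and the segment

$$I=\{\zeta=\xi=r/2,\ \ \tau=0,\ \ y=0,\ \ u/2\le w\le4/\theta_0\}.$$

This segment, and every sufficiently close segment in $H_1\times\{0\}$, contains a standard arc $\Sigma_0$ over $J$ whose unit $b_0$ lies in $[b_*/2,2b_*]$ and on which $\|\tau\|_\infty\le K_3b_0$.

Fix a target $\tau^*\in\varrho\mathcal K$. Then $\|\tau^*\|_\infty\le8aK_3b_0$. We construct standard arcs $\Sigma_n$ over $J$, with units $b_n$, such that

$$\|\tau-\tau^{(n)}\|_\infty\le K_3b_n\quad\text{on }\Sigma_n,\qquad\text{where }\tau^{(n)}=\Big(1-\frac{b_n}{b_0}\Big)\tau^*.\tag{13}$$

This holds for $n=0$. Given $\Sigma_n$, pick one of its points, and let $\varsigma_j$ be the sign of $\tau_j-\tau_j^{(n)}$ there, with either sign in case of a tie. On the whole arc,

$$-2K_2b_n\le\varsigma_j(\tau_j-\tau_j^{(n)})\le K_3b_n.$$

Let $\Sigma_{n+1}$ be the last arc supplied by Lemma 7 for these signs. By (12), on $\Sigma_{n+1}$ we have

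$$\|\tau-\tau^{(n)}\|_\infty\le\max\{2K_2+2K_1,\ K_3-\theta_0/2\}\,b_n=(K_3-\theta_0/2)b_n.$$

Moreover, $\|\tau^{(n+1)}-\tau^{(n)}\|_\infty\le8aK_3\varpi b_n$. Since $9aK_3\varpi=\theta_0/2$, it follows that

$$\|\tau-\tau^{(n+1)}\|_\infty\le K_3(1-\varpi)b_n\le K_3b_{n+1}.$$

This completes the induction.

The points of $\Sigma_0$ whose orbits pass through all the arcs chosen up to stage $n$ form a nonempty compact set, and these sets decrease with $n$. Let $z_0$ lie in their intersection. Along its orbit, $\xi\to0$ while $w$ and $s$ stay bounded, so $\zeta,\eta\to0$. Also $b_n\to0$, so (12) and (13) give $\tau\to\tau^*$.

It remains to check that this is an orbit of (3). We always have $\zeta=\xi(1+s)>0$. Between $\Sigma_n$ and $\Sigma_{n+1}$, (12) and (13) give $\|\tau-\tau^{(n)}\|_\infty\le2K_3b_n$. Hence

$$\tau=\Big(1-\frac{b_n}{b_0}\Big)\tau^*+\frac{b_n}{b_0}\tau^\circ,\qquad\|\tau^\circ\|_\infty\le2K_3b_0\le\varrho.$$

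Both $\tau^*$ and $\tau^\circ$ belong to $\varrho\mathcal K$, and so does $\tau$. The orbit therefore stays in $C_2$, where $\widetilde T_k=T_k$. Thus $R(z_0)=(0,\tau^*,0)$, and $R(I)=\Gamma$.

Dilating all the sets by $1/\varrho$ dilates the orbits and preserves $\kappa$. It turns $\varrho\mathcal K$ into $\mathcal K$. In variant (a), the choices in Step 1 depend only on $\theta_0$. Hence so do $c_0$ and $\ell_0$, and Lemma 4 gives $\kappa\le32aN/c_0\le c\,am$. In variant (b), $h$ is a polynomial. ∎

We now show that the condition number in (a) has the least possible order for a cube. The proof uses the standard device of balancing expansion against geometric convergence; compare [16, Chapter 1].

**Theorem 9.** *Let the problem be regular on $\mathcal X$, and let $\Sigma\subset\mathcal X$ be a rectifiable curve. Then $R$ is continuous along $\Sigma$, and*

$$\dim R(\Sigma)\le1+3\kappa/\omega.$$

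*Consequently, for fixed $M_1,M_2,M_3$, the supremum of $\dim R(I)$ over regular problems with condition number at most $\kappa$ and segments $I\subset\mathcal X$ has order exactly $\kappa$ as $\kappa\to\infty$.*

*Proof.* Put $\Delta=\max_\Sigma d$. Fix $t>0$, and take a subarc of length at most $e^{-(6L+2\omega\mu)t}$. Let $n$ be the largest integer such that every orbit from this subarc satisfies

$$z_0,\dots,z_{n-1}\notin\Gamma,\qquad\sum_{k<n}\Lambda(z_k)\le t.$$

It is finite by Lemma 2(i). By Lemma 2(iii), the $n$th image of the subarc has length at most $e^{-2\omega\mu t}$.

By maximality, some orbit has either $z_n\in\Gamma$ or $\sum_{k<n}\Lambda(z_k)>t-1/\mu$. For that orbit, Lemma 2(ii) gives $d(z_n)\le2\Delta e^{-2\omega\mu t}$. By Lemma 2(iv), the image of the subarc under $R$ has diameter at most $(5+8\Delta)e^{-2\omega\mu t}$.

This proves continuity. Since $O(e^{(6L+2\omega\mu)t})$ such subarcs cover $\Sigma$, it also proves the dimension bound. The matching lower bound is Theorem 8(a) with $\mathcal K=[-1,1]^m$. ∎

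When $\mathcal K$ is a cube, $C_1$ is the only nonpolyhedral set in Theorem 8. One such set is necessary.

**Theorem 10.** *Suppose that $H_1,H_2$ are finite-dimensional, that all $C_i,Q_j,\Omega_1,\Omega_2$ are polyhedra, and that the algorithm is in exact form. Then $\dim R(\mathcal S)\le\dim\mathcal S$ for every $\mathcal S\subset\Omega$.*

*Proof.* By Hoffman's error bound [17], the problem is regular on $\Omega$. Fix linear inequalities describing all the polyhedra, viewed as inequalities in $z$. Take an orbit that never meets $\Gamma$, and let $z^*$ be its limit. Let $\mathcal N$ be spanned by the range of $G^*$ and the normals of the inequalities active at $z^*$.

The points $P_{C_i}x_k$ and $P_{Q_j}y_k$ converge to the components of $z^*$. The point produced by $P_\Omega$ in (3) converges to $z^*$, because $\gamma_k\le M_3<1$. For large $k$, every inequality active at one of these points is therefore active at $z^*$. Hence $z_{k+1}-z_k\in\mathcal N$ for large $k$, and

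$$z^*=P_{\mathcal E}z_n\quad\text{for some }n,\qquad\mathcal E=z^*+\mathcal N^\perp.$$

The affine space $\mathcal E$ is defined by $Gz=0$ and by turning the active inequalities into equations. There are only finitely many such spaces.

If instead an orbit first meets $\Gamma$ at time $n$, then $R(z_0)=z_n$. By Lemma 2(iii), the map $z_0\mapsto z_n$ is locally Lipschitz on the set where $z_0,\dots,z_{n-1}\notin\Gamma$. Thus $R(\mathcal S)$ is covered by countably many Lipschitz images of subsets of $\mathcal S$. ∎

## 4. Examples

**Example 11 (Polyak's method).** Take $\sigma_k=1/4$ and $\gamma_k=0$. Then $\iota=0$, and on $y=0$ the algorithm reads

$$x_{k+1}=x_k-\frac{p(x_k)}{\|\nabla p(x_k)\|^2}\nabla p(x_k).$$

Theorem 8 gives a convex function on $\mathbb R^{m+3}$, with Lipschitz gradient, quadratic growth and minimum value zero, whose minimizers form an $m$-dimensional cube. Polyak's method reaches every minimizer from one segment. The function can be chosen with condition number $O(m)$, or it can be chosen semialgebraic. On the same function, gradient descent with step size $1/L$ maps that segment onto a rectifiable curve.

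**Example 12 (a strictly feasible problem).** In (6), delete $C_2$, take $Q_1=\mathbb R$, and put $\alpha_1=\beta_1=1/2$. The point $x=(-1/(4D),0,0,0)$, $y=0$, is a solution with $x\in\operatorname{int}C_1$ and $y\in\operatorname{int}Q_1$.

The orthogonal projection onto $\{\nu=0\}$ maps $C_1$ into itself. Hence $d^2\le\|\nu\|^2+\operatorname{dist}(x,C_1)^2\le4p$ on $\Omega$, and the problem is regular. On $y=0$ its steps are exactly the maps $\widetilde T_k$, so $R(I)$ still contains a copy of $\varrho\mathcal K$. Thus strict feasibility does not prevent a segment from filling an $m$-dimensional set.

**Example 13 (random initial points).** The sequences $\sigma_k=1/4+1/(2k)$ and $\gamma_k=1/(20k)$, $k\ge1$, used in the experiments of [5] are admissible. Apply Theorem 8 to them, with its fixed auxiliary sets, and draw $z_0$ uniformly from $I$. The map $R|_I$ is continuous and onto $\Gamma$. Hence the computed solution falls in each nonempty relatively open subset of $\Gamma$ with positive probability.

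Theorem 8 concerns specially constructed problems and makes no assertion about generic data. We also do not claim that the distribution in Example 13 has a density. Finally, our construction does not decide whether a segment can fill a solid set in exact form when $\sigma_k(1-\gamma_k)\ge1/2$ for all $k$ and no auxiliary set is used.
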